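\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TD}{\mathsf{TD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\title{Dimension-Free Non-i.i.d.\ State Tomography:\\ The Solomonoff Rate without Discord\\ and a Subquadratic Rate in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-i.i.d.\ state tomography [Hiroka, Hsieh, and Shirakawa, 2026], an unknown $s$-bit program emits a sequence of $n$-qubit registers. At a random round, a learner measures the past and must describe the conditional state of the next register, within trace distance $\epsilon$ and with probability $1-\delta$. Hiroka et al.\ solve this task in $O(sn^2\epsilon^{-4}\delta^{-2})$ rounds. Classical Solomonoff induction takes $\Theta(s\epsilon^{-2}\delta^{-1})$ rounds.

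We attain the classical rate $O(s\epsilon^{-2}\delta^{-1})$, which is optimal, for all sources that have zero discord from the past to the next register. These include all sources with independent registers, and all sources whose past is classical in an unknown basis. For other sources the error grows by an additive discord term.
The same method shows that agnostic hypothesis selection among $M$ quantum states takes $O(\log M/\epsilon^2)$ copies, with approximation factor $3$ and constant confidence. This also matches the classical bound.

For arbitrarily entangled sources we give a learner that makes all its predictions in one run and has round complexity $O(s^{3/2}\epsilon^{-4}\delta^{-4})$, independent of $n$. An explicit example shows that no dimension-free bound below $s^2$ follows from the conditional mutual information of a single round. All results are information-theoretic. The optimal rate for arbitrary sources remains open.
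\end{abstract}

\section{Introduction}

A predictor for classical sequences can do two things at the same cost. It can sample the next symbol, and it can write down the distribution of that symbol. For a source with an $s$-bit program, Solomonoff induction does both with total squared error $O(s)$, whatever the size of the alphabet~\cite{Sol78}.

For quantum sources the two tasks are different. Hiroka, Hsieh, and Shirakawa~\cite{HHS26} showed that the sampling task keeps its classical cost: a recovery map produces one copy of the next register after $O(s\epsilon^{-2}\delta^{-1})$ rounds. For the description task, which they call non-i.i.d.\ state tomography, they obtained $O(sn^2\epsilon^{-4}\delta^{-2})$ rounds, where $n$ is the number of qubits in a register.

The difficulty is that a description must come from a measurement. The chain rule shows that, in a typical round, the next register says little about the program once the \emph{quantum} past is given. A measurement of the past can lose almost all of the information stored there~\cite{DHLST04}. The problem is already present for i.i.d.\ sources, where the task is to select one of $M\approx 2^s$ known mixed states. The best dimension-free bound that we know of for this case is $O(\log^2M/\epsilon^2)$ copies~\cite{JHL26,GPSTW26}, against $O(\log M/\epsilon^2)$ classically. This leads to the following question.
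\begin{quote}\itshape
Is describing the next state of a quantum source more expensive than describing the next distribution of a classical source?
\end{quote}
We show that it is not, as long as the past affects the next register only through classical information. The registers may be arbitrary noncommuting mixed states, and the learner need not know in which basis the classical information is stored. For unrestricted sources we remove the dependence on $n$ and come within a factor $\sqrt s$ of the classical dependence on $s$.

\subsection{Our Results}

A state $\tau_{BC}$ has \emph{zero discord} from $B$ to $C$ if
\begin{equation}\label{eq:cq}
\tau_{BC}=\sum_x q_x\proj{e_x}_B\otimes\sigma_x
\end{equation}
for an orthonormal basis $\{e_x\}$, a distribution $q$, and states $\sigma_x$~\cite{OZ01,HV01}. For a general state let
\[
h(\rho_{BC})=\min_\tau\|\sqrt{\rho_{BC}}-\sqrt{\tau_{BC}}\|_2 ,
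\]
where $\tau$ ranges over the states \eqref{eq:cq}. Its square is the Hellinger geometric discord~\cite{RSI16}. For a source $\rho^T$ on registers $R_1,R_2,\dots$, let $h_i(T)$ be this quantity for $B=R_1\cdots R_{i-1}$ and $C=R_i$.

\begin{theorem}[The Solomonoff rate; proved in Section~\ref{sec:rate}]\label{thm:rate}
For every family of $M\ge2$ sources there is a learner with the following property. For each source $T$ in the family, let $e_i(T)$ be the expected squared trace-distance error at round $i$. Then
\[
\sum_i\max\{0,\;e_i(T)-11\,h_i(T)^2\}\le 9\ln M .
\]
In particular, for sources with $s$-bit programs and zero discord at every round, non-i.i.d.\ state tomography has round complexity $O(s\epsilon^{-2}\delta^{-1})$.
\end{theorem}

Sources with independent registers have zero discord, and so do classical sources with arbitrary correlations. The basis in \eqref{eq:cq} may depend on the unknown source and on the round, and it may be entangled across the past registers.

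The round complexity is optimal. The lower bound $\Omega(s\epsilon^{-2}\delta^{-1})$ of~\cite[Appendix A]{HHS26} holds for $\epsilon\le1/64$, $\delta\le1/8$, and $s$ at least a constant times $\log(2/\epsilon\delta)$. Its sources emit independent bits, so they have zero discord and their targets do not depend on the learner's measurement. It therefore applies here.

\paragraph{Hypothesis selection.}
For i.i.d.\ sources we can also drop the assumption that the source belongs to the family.

\begin{theorem}[Hypothesis selection; proved in Section~\ref{sec:hs}]\label{thm:hs}
Let $\sigma_1,\dots,\sigma_M$ be states of any finite dimension. For every $k\geq 1$ there is a measurement on $k$ copies, with outcome $J\in[M]$, such that every state $\rho$ satisfies
\[
\E\max\Big\{0,\;\TD(\rho,\sigma_J)-3\min_j\TD(\rho,\sigma_j)\Big\}\le5\sqrt{\frac{\ln M}{k}} .
\]
\end{theorem}

By Markov's inequality, $O(\log M/\epsilon^2)$ copies give error at most $3\min_j\TD(\rho,\sigma_j)+\epsilon$ with any fixed confidence. This many samples are needed even for classical distributions~\cite{DL01}.

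\paragraph{Arbitrary sources.}
The learner of Theorem~\ref{thm:rate}, like that of~\cite{HHS26}, uses a separate measurement for each round. Our learner for arbitrary sources is a \emph{single-run} learner: it measures one copy of the stream as it arrives and predicts at every round.

\begin{theorem}[Arbitrary sources; restated in Theorem~\ref{thm:general}]\label{thm:gen}
For sources with $s$-bit programs and arbitrary correlations and entanglement, a single-run learner solves non-i.i.d.\ state tomography with round complexity $O(s^{3/2}\epsilon^{-4}\delta^{-4})$.
\end{theorem}

For fixed $\epsilon$ and $\delta$, this improves on~\cite{HHS26} once $n$ exceeds a constant times $s^{1/4}$. The dependence on $\delta$ is worse than theirs.

The proof of Theorem~\ref{thm:rate} bounds the error of round $i$ in terms of $I(T:R_i|R_1\cdots R_{i-1})$, and so does the proof in~\cite{HHS26}. Our last result limits this method.

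\begin{theorem}[A one-round barrier; proved in Appendix~\ref{app:barrier}]\label{thm:barrier}
For every $N\ge2$ there is an ensemble of $N2^{N-1}$ states $\rho^T_{BC}$, with $C$ a classical register of dimension $N2^{N-1}$, such that $I(T:C|B)=\ln\frac{N}{N-1}$. Nevertheless, every learner that measures $B$ and describes the conditional state of $C$ has expected trace-distance error at least $1-\cos(\pi/8)>0.07$.
\end{theorem}

Among $m$ rounds, the chain rule only guarantees conditional mutual information $O(s/m)$ in a typical round. By Theorem~\ref{thm:barrier}, this fact alone does not give small error until $m=\Omega(s\min\{s,n\})$. Theorem~\ref{thm:gen} passes this barrier by comparing measurements made on two time scales. Theorem~\ref{thm:barrier} is not a lower bound on round complexity, and we have not closed the gap between $s$ and $s^{3/2}$ for arbitrary sources.

\subsection{Related Works}

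\paragraph{Non-i.i.d.\ learning.}
The task, and the use of the chain rule with recovery maps to study it, are due to~\cite{HHS26}. Fawzi, Kueng, Markham, and Oufkir~\cite{FKMO24} learn from correlated registers after permuting them at random. Fanizza, Quek, and Rosati~\cite{FQR24} select among sequences of independent states when the whole sequence is available. Classically, bounding estimation risk through the chain rule is the method of Yang and Barron~\cite{YB99}.

\paragraph{Hypothesis selection and shadow tomography.}
Harrow and Winter~\cite{HW12} identify one of $M$ states from $O(\log M)$ copies when the states are pairwise far apart. Without this promise, bounds polylogarithmic in $M$ were given by Chung and Lin~\cite{CL21} and by B\u{a}descu and O'Donnell~\cite{BO24}. Hypothesis selection reduces to shadow tomography of $M^2$ observables. At constant confidence, this reduction gives $O(\log^2M/\epsilon^2)$ copies by~\cite{JHL26,GPSTW26}, and $O(\log M\sqrt{\log d}/\epsilon^3)$ copies in dimension $d$ by~\cite{COPW26}. Theorem~\ref{thm:hs} avoids the reduction and does not improve shadow tomography itself. Its selection rule is the classical minimum-distance rule~\cite{DL01,MS08}.

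Jeronimo, Huang, and Liu~\cite{JHL26} show that a rotated pretty good measurement on i.i.d.\ copies has small \emph{bias}. Sections~\ref{sec:rate} and~\ref{sec:hs} use the same kind of measurement and show that a \emph{single outcome} is accurate. Lemma~\ref{lem:block}(a) is a bias bound of their type for entangled inputs.

\paragraph{Recovery maps and Markov chains.}
Lemma~\ref{lem:vector} is a Hilbert--Schmidt form of the recovery inequalities of Wilde~\cite{Wil15} and Junge et al.~\cite{JRSWW18}; see also~\cite{Yang26}. We prove it for completeness and do not claim it as new. Li and Winter~\cite{LW18} iterate recovery maps to create extensions of a state, an idea that we use in Lemma~\ref{lem:block}. Approximate quantum Markov chains are known to be far from exact ones in general~\cite{ILW08,CSW12}. In Theorem~\ref{thm:barrier} both ends of the chain are classical, and the obstruction holds for every measurement of the middle system.

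\section{Technical Overview}

\subsection{The Solomonoff Rate}
Fix a prior and a round. Let $B$ be the past and $C$ the next register. Write $\omega_T=p_T\rho^T_{BC}$ and $\mu=\sum_T\omega_T$, and ignore complex rotations for now. The learner applies to $B$ the instrument with Kraus operators $\omega_{U,B}^{1/2}\mu_B^{-1/2}$, and obtains a guess $U$ for $T$. Consider the approximations
\[
\omega_{U,B}^{1/2}\,\mu_B^{-1/2}\,\omega_T^{1/2}
\;\approx\;\omega_U^{1/2}\,\mu^{-1/2}\,\omega_T^{1/2}
\;\approx\;\omega_U^{1/2}\,\mu_B^{-1/2}\,\omega_{T,B}^{1/2}.
\]
The first holds when $I(T:C|B)$ is small. The middle operator is unchanged by taking the adjoint and exchanging $T$ with $U$, so the second follows from the first. The left operator purifies the real state after the measurement, in which $C$ comes from the true source $T$. In the right operator, $C$ comes from the guessed source $U$. If $U$ has zero discord, the learner can now measure $B$ in the basis of $U$ and report the state that $U$ prescribes.

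\subsection{Hypothesis Selection}
Here we use only the first approximation, with $B$ and $C$ consisting of copies of $\rho$. In the real experiment $C$ is still exactly $\rho$. In the middle experiment the state is permutation invariant, so a test on $C$ can be replaced by its average over all copies. We dominate all $M$ averages at once by a matrix soft maximum, at cost $O(\sqrt{\ln M/k})$.

\subsection{Arbitrary Sources}
We construct a measurement on $k$ registers that estimates averages of one-register tests. Its bias is $O(\sqrt{D/k})$ on every state of relative entropy $D$ from a reference state $\mu$. Blocks of about $s$ registers therefore expose the learner's mistakes. A block may reveal only one bit about the source, so this alone gives about $s^2$ rounds.

We add a second scale, with blocks of about $\sqrt s$ registers. If the short blocks expose the mistakes, one bit costs $\sqrt s$ rounds. If they do not, then the short and long measurements disagree. We show that such a disagreement has probability $e^{-\Omega(\sqrt s)}$ under $\mu$. Observing it is worth about $\sqrt s$ bits and costs about $s$ rounds. In both cases a bit costs $\sqrt s$ rounds, and there are only $O(s)$ bits to learn. The comparison of two scales is in the spirit of Lepski's method~\cite{Lep90}.

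\section{Preliminaries}

\subsection{Basic Notations}
All spaces are finite-dimensional and entropies are in nats. We write $\TD(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm. An \emph{effect} is an operator $0\le\Lambda\le I$. Identity factors are omitted. Complex powers of a positive semidefinite matrix are taken on its support and vanish on its kernel. For states with $\operatorname{supp}\rho_{BC}\subseteq\operatorname{supp}\mu_{BC}$, let
\[
\Delta(\rho\|\mu)=D(\rho_{BC}\|\mu_{BC})-D(\rho_B\|\mu_B)\ge0 .
\]
For an ensemble $\{p_T,\rho^T\}$ with average $\bar\rho$, expanding the logarithms gives
\begin{equation}\label{eq:donald}
\sum_Tp_T\Delta(\rho^T\|\mu)=I(T:C|B)+\Delta(\bar\rho\|\mu)\ge I(T:C|B),
\end{equation}
with equality for $\mu=\bar\rho$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\TD(XX^\dagger,YY^\dagger)\le\|X-Y\|_2\qquad\text{whenever }\|X\|_2=\|Y\|_2=1 .
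\end{equation}
Hoeffding's lemma states that $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2w^2/8}$ if $Z$ lies in an interval of length $w$. The resulting bound for averages also holds for sampling without replacement~\cite{Hoe63}. We also use the inequality
\begin{equation}\label{eq:DV}
\E_PZ\le D(P\|Q)+\ln\E_Qe^Z .
\end{equation}

\subsection{Non-i.i.d.\ State Tomography}
\begin{definition}[\cite{HHS26}]
A source is a state $\rho$ on registers $R_1,R_2,\dots$. A learner specifies, for each round $i$, a finite POVM on $R_1\cdots R_{i-1}$ and a state $\sigma_x$ for each outcome $x$. Its random choices are part of $x$. Its error is $\TD(\rho_{R_i|x},\sigma_x)$, where $\rho_{R_i|x}$ is the state of $R_i$ conditioned on $x$. It has round complexity $m^*$ on a family if, for every $m\ge m^*$ and every source in the family, the error exceeds $\epsilon$ with probability at most $\delta$ over a uniform $i\in[m]$ and the outcome.
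\end{definition}

The sources in~\cite{HHS26} are prepared by circuits that programs of at most $s$ bits print within a known time bound. There are $M\le2^{s+1}$ of them. Their outputs are padded with zeros, so all of them emit $|0^n\rangle$ after some known finite round. We may therefore work with a finite family on a finite horizon, and the learner need not know $m$. We do not consider the cost of computing or implementing measurements. When a POVM is described as a channel followed by a measurement, only the final outcome is recorded.

\subsection{A Recovery Inequality}
Throughout, $z=(1+\ii y)/2$ for real $y$, and $\E_y$ denotes the average with density $\frac\pi2(\cosh\pi y+1)^{-1}$. This density is even and has variance $1/3$.

\begin{lemma}\label{lem:vector}
If $\operatorname{supp}\rho_{BC}\subseteq\operatorname{supp}\mu_{BC}$, then
$\E_y\|\rho_{BC}^z-\rho_B^z\mu_B^{-z}\mu_{BC}^z\|_2^2\le\Delta(\rho\|\mu)$.
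\end{lemma}
\begin{proof}
Let $g(w)=\Tr[\rho_{BC}^{1-w}\rho_B^w\mu_B^{-w}\mu_{BC}^w]$ and $u=1-\operatorname{Re}g$. The function $g$ is entire and is bounded on the strip $0\le\operatorname{Re}w\le1/2$. We have $g(0)=1$ and $g'(0)=-\Delta(\rho\|\mu)$.

On the imaginary axis $|g|\le1$, so $u\ge0$ there. The two operators in the statement have unit Hilbert--Schmidt norm and inner product $g(z)$. Their squared distance is therefore $2u(z)$. The Poisson formula for the strip gives, for $0<\theta<1$,
\[
u(\theta/2)\ge\int_{\mathbb R}\frac{\sin\pi\theta}{2(\cosh\pi y+\cos\pi\theta)}\,u\Big(\frac{1+\ii y}2\Big)\,dy .
\]
Dividing by $\theta$ and letting $\theta\to0$ yields $\Delta(\rho\|\mu)/2\ge\E_yu(z)$.
\end{proof}

\begin{corollary}\label{cor:instr}
Let $\omega_U=p_U\rho^U_{BC}$ be an ensemble, and let $\mu=\sum_U\omega_U$. Define $K_U=\omega_{U,B}^z\mu_B^{-z}$ on $B$ and $L_U=\omega_U^z\mu^{-z}$ on $BC$. Then
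\[
\E_y\sum_U\|(K_U-L_U)\mu^{1/2}\|_2^2\le I(U:C|B).
\]
\end{corollary}
\begin{proof}
Replacing $\mu^{1/2}$ by $\mu^z$ does not change the norm, and $L_U\mu^z=\omega_U^z$. Apply Lemma~\ref{lem:vector} to each $\rho^U$ and use \eqref{eq:donald}.
\end{proof}

The sums $\sum_UK_U^\dagger K_U$ and $\sum_UL_U^\dagger L_U$ are the support projectors of $\mu_B$ and $\mu$. Both families are thus instruments on these supports, and we complete them arbitrarily elsewhere.

\section{Tomography at the Solomonoff Rate}\label{sec:rate}

We first treat one round and a fixed prior.

\begin{lemma}\label{lem:round}
For every finite ensemble $\{p_T,\rho^T_{BC}\}$ there is a learner that measures $B$ and whose expected squared error on $C$, averaged over $T$, is at most
\[
8\,I(T:C|B)+11\sum_Tp_T\,h(\rho^T_{BC})^2 .
\]
\end{lemma}
\begin{proof}
Use the notation of Corollary~\ref{cor:instr}. For each $U$, let $\tau^U=\sum_xq^U_x\Pi^U_x\otimes\sigma^U_x$ attain the minimum $h_U=h(\rho^U_{BC})$, where $\Pi^U_x=\proj{e^U_x}$. For a given $y$, the learner applies the instrument $\{K_U\}$, then measures $\{\Pi_x^U\}_x$, and outputs $\sigma^U_x$. We prove the bound on average over $y$, so some fixed $y$ satisfies it.

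Let $V_U=\sum_x\Pi^U_x\otimes(\sigma^U_x)^z$ and $A_{UT}=K_U\,\omega_{T,B}^z$. Define four operators on $BC$:
\[
X_{UT}=K_U\,\omega_T^z,\qquad W_{UT}=L_U\,\omega_T^z,\qquad Y_{UT}=\omega_U^z\mu_B^{-z}\omega_{T,B}^z,\qquad Z_{UT}=V_UA_{UT}.
\]
For such a family write $\|X\|^2=\E_y\sum_{U,T}\|X_{UT}\|_2^2$.

\emph{The error is at most $\|X-Z\|^2$.}
The probability that the source is $T$ and the outcome is $(U,x)$ equals
\[
P=\|\Pi^U_xX_{UT}\|_2^2=\|\Pi^U_xA_{UT}\|_2^2 ,
\]
where the last norm is taken on $B$. The true conditional state of $C$ is $P^{-1}\Tr_B[\Pi^U_xX_{UT}X_{UT}^\dagger\Pi^U_x]$. On the other hand, $\Pi^U_xZ_{UT}=\Pi^U_xA_{UT}\otimes(\sigma^U_x)^z$. This operator also has squared norm $P$, and the same formula with $Z$ in place of $X$ gives $\sigma_x^U$. By \eqref{eq:holder} and monotonicity of trace distance, $P$ times the squared error is at most $\|\Pi^U_x(X_{UT}-Z_{UT})\|_2^2$. Now sum over $x,U,T$ and average over $y$.

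\emph{From $X$ to $Y$.}
Since $\sum_T\omega_T^z(\omega_T^z)^\dagger=\mu$, Corollary~\ref{cor:instr} states that $\|X-W\|^2\le I(T:C|B)$. Displaying the dependence on $y$, we have
\[
Y_{UT}(y)=X_{TU}(-y)^\dagger,\qquad W_{UT}(y)=W_{TU}(-y)^\dagger .
\]
The density of $y$ is even, so $\|Y-W\|=\|X-W\|$. Hence $\|X-Y\|^2\le4I(T:C|B)$.

\emph{From $Y$ to $Z$.}
We have $Y_{UT}-Z_{UT}=(\omega_U^z-V_U\omega_{U,B}^z)\,\mu_B^{-z}\omega_{T,B}^z$. The sum $\sum_T\mu_B^{-z}\omega_{T,B}\,\mu_B^{-\bar z}$ is a projector. Therefore
\[
\sum_T\|Y_{UT}-Z_{UT}\|_2^2\le p_U\,\|(\rho^U_{BC})^z-V_U(\rho^U_B)^z\|_2^2 .
\]
Drop the index $U$. We have $\tau_{BC}^z=V\tau_B^z$, and $G\mapsto V(G\otimes I_C)$ is an isometry for the Hilbert--Schmidt norm. Thus
\[
\|\rho_{BC}^z-V\rho_B^z\|_2\le\|\rho_{BC}^z-\tau_{BC}^z\|_2+\|\tau_B^z-\rho_B^z\|_2 .
\]
The function $f(a)=a^{1+\ii y}$ is $\sqrt{1+y^2}$-Lipschitz on $[0,\infty)$. Expanding in the eigenbases of positive semidefinite $G$ and $H$ shows that $\|f(G)-f(H)\|_2\le\sqrt{1+y^2}\,\|G-H\|_2$. Also $\|\sqrt{\rho_B}-\sqrt{\tau_B}\|_2\le h_U$, because $\Tr\sqrt\rho\sqrt\tau$ does not decrease under partial trace. So each of the two terms is at most $\sqrt{1+y^2}\,h_U$, and $\|Y-Z\|^2\le\frac{16}3\sum_Up_Uh_U^2$.

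The lemma follows from $\|X-Z\|^2\le2\|X-Y\|^2+2\|Y-Z\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For a learner, a source $T$, and a set $S$ of rounds, let
\[
G(T,S)=\sum_{i\in S}\big(e_i(T)-11h_i(T)^2\big).
\]
We need a learner with $G(T,S)\le9\ln M$ for all of the finitely many pairs $(T,S)$.

Fix a distribution on these pairs. Let $p$ be the law of $T$, let $\mu=\sum_Tp_T\rho^T$, and let $w_i(T)\le p_T$ be the probability that the source is $T$ and $i\in S$. At round $i$, use Lemma~\ref{lem:round} with the prior proportional to $w_i$; if $w_i=0$, act arbitrarily. Write $\Delta_i$ for $\Delta$ at round $i$. By \eqref{eq:donald},
\[
\E\,G(T,S)\le8\sum_i\sum_Tw_i(T)\Delta_i(\rho^T\|\mu)\le8\sum_Tp_TD(\rho^T\|\mu)\le8\ln M .
\]
The second inequality holds because the $\Delta_i$ are nonnegative and telescope.

The set of achievable vectors $G$ is convex, since a learner may choose between two learners at random and record the choice. Suppose that this set were disjoint from the open convex set of vectors whose coordinates are all below $9\ln M$. A separating hyperplane would give a distribution under which every learner has $\E\,G\ge9\ln M$. This contradicts the bound above.

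Finally, suppose that $M\le2^{s+1}$ and $h_i(T)=0$ for all $i\le m$. Then $\sum_{i\le m}e_i(T)\le7(s+1)$. By Markov's inequality, the error exceeds $\epsilon$ with probability at most $7(s+1)/(m\epsilon^2)$.
\end{proof}

\section{Hypothesis Selection}\label{sec:hs}

We prove a more general statement about minimizing a maximum of expectation values.

\begin{theorem}\label{thm:minmax}
Let $\Lambda_{j,a}$ be effects, for $j,a\in[M]$, and let $F_j(\rho)=\max_a\Tr\Lambda_{j,a}\rho$. For every $k\geq 1$ there is a measurement on $k$ copies, with outcome $J\in[M]$, such that every state $\rho$ satisfies
\[
\E\,F_J(\rho)\le\min_jF_j(\rho)+(1+\sqrt2)\sqrt{\frac{\ln M}k}.
\]
\end{theorem}
\begin{proof}
Assume $M\ge2$. The POVMs with $M$ outcomes form a compact convex set, and for each $\rho$ the claim is an affine constraint on the POVM. By compactness and the minimax theorem, it suffices to satisfy the claim on average over any given finitely supported prior $\pi$.

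Let $U(\rho)$ be an index that minimizes $F_j(\rho)$. The variable $U$ has entropy at most $\ln M$. By the chain rule, there is an integer $N\in[k/2,k]$ such that $I(U:C|B)\le2\ln M/k$, where $B$ consists of $N-1$ copies and $C$ is one more copy. Apply Corollary~\ref{cor:instr} to
\[
\omega_j=\sum_{\rho:\,U(\rho)=j}\pi(\rho)\rho^{\otimes N},\qquad\mu=\sum_\rho\pi(\rho)\rho^{\otimes N}.
\]
For some $y$ we obtain
\begin{equation}\label{eq:KL}
\sum_{\rho,j}\pi(\rho)\big\|(K_j-L_j)\sqrt{\rho^{\otimes N}}\big\|_2^2\le\frac{2\ln M}k .
\end{equation}
The learner measures $B$ with $\{K_j^\dagger K_j\}$.

Let $a(j,\rho)$ attain the maximum in $F_j(\rho)$. Since $K_j$ does not act on $C$,
\[
\E\,F_J(\rho)=\sum_{\rho,j}\pi(\rho)\Tr\big[(\Lambda_{j,a(j,\rho)})_C\,K_j\rho^{\otimes N}K_j^\dagger\big].
\]
This is the expectation of one block-diagonal effect in one block-diagonal state, with blocks indexed by $(\rho,j)$. By \eqref{eq:holder} and \eqref{eq:K}, replacing $K_j$ by $L_j$ changes it by at most $\sqrt{2\ln M/k}$.

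The operator $L_j\rho^{\otimes N}L_j^\dagger$ is permutation invariant. We may therefore replace $(\Lambda_{j,a})_C$ by its average $\Phi_{j,a}$ over the $N$ copies. For $\lambda>0$ let
\[
H_j=\frac1\lambda\ln\sum_ae^{\lambda\Phi_{j,a}} .
\]
Operator monotonicity of the logarithm gives $\Phi_{j,a}\le H_j$ for every $a$. As $H_j$ does not depend on $\rho$, we can sum over $\rho$ using $L_j\mu L_j^\dagger=\omega_j$. This gives
\begin{equation}\label{eq:K}
\E\,F_J(\rho)\le\sum_j\Tr H_j\omega_j+\sqrt{\frac{2\ln M}k}
=\sum_\rho\pi(\rho)\Tr H_{U(\rho)}\rho^{\otimes N}+\sqrt{\frac{2\ln M}k},
\end{equation}
where the square-root term comes from \eqref{eq:KL}. By Jensen's inequality and Hoeffding's lemma,
\[
\Tr H_j\rho^{\otimes N}\le\frac1\lambda\ln\sum_a\Tr e^{\lambda\Phi_{j,a}}\rho^{\otimes N}\le F_j(\rho)+\frac{\ln M}\lambda+\frac\lambda{8N}.
\]
For $\lambda=\sqrt{8N\ln M}$, the last two terms sum to $\sqrt{\ln M/(2N)}\le\sqrt{\ln M/k}$.
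\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hs}]
Let $P_{aj}$ project onto the positive part of $\sigma_a-\sigma_j$, and let $W_j=\max_a\Tr P_{aj}(\rho-\sigma_j)$. Apply Theorem~\ref{thm:minmax} to the effects $\frac12(P_{aj}+(1-\Tr P_{aj}\sigma_j)I)$, for which $F_j=(W_j+1)/2$. The nonnegative variable $W_J-\min_jW_j$ then has expectation at most $5\sqrt{\ln M/k}$.

Let $\sigma_a$ be a closest hypothesis to $\rho$, at distance $\eta$. Then $\min_jW_j\le W_a\le\eta$, and
\[
\TD(\sigma_a,\sigma_J)=\Tr P_{aJ}(\sigma_a-\sigma_J)\le\eta+W_J .
\]
Hence $\TD(\rho,\sigma_J)\le2\eta+W_J\le3\eta+(W_J-\min_jW_j)$.
\end{proof}

\section{Tomography of Arbitrary Sources}

The following theorem applies to any source that has bounded relative entropy from a known reference source.

\begin{theorem}\label{thm:general}
For every source $\mu$, every $\kappa\ge1$, and every $0<\gamma\le1/2$, there is a single-run learner with the following property. If $m\ge40\kappa^{3/2}\gamma^{-4}$ and $D(\rho\|\mu)\le\kappa$ on the first $m$ registers, then the expected error on $\rho$ at a uniform round $i\in[m]$ is at most $12\gamma$.
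\end{theorem}

To deduce Theorem~\ref{thm:gen}, let $\mu$ be the uniform mixture of all sources with $s$-bit programs. Take $\kappa=s+1$ and $\gamma=\epsilon\delta/12$, and apply Markov's inequality.

\subsection{A Measurement for One Block}

\begin{lemma}\label{lem:block}
Let $\mu$ be a state on $k$ registers, where $4$ divides $k$, and let $\xi>0$. There is a finite POVM, depending only on $\mu$ and $\xi$, with the following property. For any effects $\Lambda_1,\dots,\Lambda_k$ on the respective registers, set $\Phi=\frac1k\sum_i\Lambda_i$. Then there is a function $\widehat\Phi$ of the outcome, with values in $[0,1]$, such that
\begin{enumerate}
\item[(a)] $|\E_\rho\widehat\Phi-\Tr\rho\Phi|\le7\sqrt{D(\rho\|\mu)/k}+\xi$ for every state $\rho$;
\item[(b)] $\E_\mu e^{\lambda\widehat\Phi}\le(1+\xi)\,e^{\lambda^2/(2k)}\Tr\mu e^{\lambda\Phi}$ for $0\le\lambda\le k$.
\end{enumerate}
\end{lemma}
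\begin{proof}
We repeatedly double the number of registers, and measure when there are enough of them for ordinary tomography.

\emph{Symmetrization.}
Attach to each register its index, and apply the channel that permutes these pairs uniformly at random. Call a pair a \emph{site}, and let $\Lambda=\sum_i\proj i\otimes\Lambda_i$. The average of $\Lambda$ over the sites has the same distribution as $\Phi$, and relative entropy has not increased. So we may assume that $\rho$ and $\mu$ are permutation invariant and that all effects equal $\Lambda$. We may also assume that $D=D(\rho\|\mu)$ is finite. Write $\rho_j,\mu_j$ for the marginals on $j$ sites, and $\Phi_j$ for the average of $\Lambda$ over $j$ sites.

\emph{One doubling step.}
For $0\le j<k/4$, let $A$ consist of $j$ sites and let $A'$ consist of $k/2$ other sites. Define
\[
\mathcal N_j(\sigma)=\E_y\Tr_A\big[(\mu_A^{-\bar z}\sigma\mu_A^{-z})\,\mu_{AA'}\big].
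\]
The map $\sigma\mapsto\mathcal N_j(\sigma)^{\mathsf T}$ is completely positive. Indeed, it composes an average of conjugations with the map whose Choi matrix is $\mu_{AA'}^{\mathsf T}\ge0$. It preserves the trace on the support of $\mu_A$, and we complete it to a channel. Note that $\mathcal N_j(\mu_j)=\mu_{k/2}$.

Let $C$ be one site of $A'$, and let $X=\rho_A^z\mu_A^{-z}\mu_{AC}^z$. The marginal of $\mathcal N_j(\rho_j)$ on $C$ is $\E_y\Tr_AXX^\dagger$. By Lemma~\ref{lem:vector} and \eqref{eq:holder}, its trace distance from $\rho_1$ is at most $\sqrt{d_j}$, where
\[
d_j=D(\rho_{j+1}\|\mu_{j+1})-D(\rho_j\|\mu_j),\qquad\sum_jd_j\le D .
\]

Split the $k$ sites into four equal groups. On each group, choose $j\in\{0,\dots,k/4-1\}$ uniformly, keep $j$ sites, and apply the channel above. Then symmetrize the $2k$ output sites. Let $\rho'$ and $\mu'$ be the images of $\rho$ and $\mu$. Data processing gives $D(\rho'\|\mu')\le D$, and the Cauchy--Schwarz inequality gives
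\begin{equation}\label{eq:bias}
\TD(\rho'_1,\rho_1^{\mathsf T})\le\frac4k\sum_{j<k/4}\sqrt{d_j}\le2\sqrt{D/k}.
\end{equation}
Let $\Phi'$ be the average of $\Lambda^{\mathsf T}$ over the output sites. On input $\mu$, each of the four output groups has marginal $\mu_{k/2}^{\mathsf T}$. Therefore
\begin{equation}\label{eq:mgf}
\Tr\mu'e^{\lambda\Phi'}\le\Tr\mu_{k/2}e^{\lambda\Phi_{k/2}}\le e^{\lambda^2/(4k)}\Tr\mu e^{\lambda\Phi_k}.
\end{equation}
The first inequality is convexity of the exponential for the four commuting group averages. For the second, measure the eigenvalue of $\Lambda$ on every site. Given the multiset of results, the first $k/2$ results are a sample without replacement, and Hoeffding's bound applies.

\emph{Iteration.}
Repeat the step an even number of times, each time using the current image of $\mu$ as the reference. The transposes cancel. The errors \eqref{eq:bias} sum to at most $2(1-2^{-1/2})^{-1}\sqrt{D/k}\le7\sqrt{D/k}$. The factors in \eqref{eq:mgf} multiply to at most $e^{\lambda^2/(2k)}$. These bounds hold however large the final number $k'$ of sites is.

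\emph{Measurement.}
Fix an informationally complete POVM $\{E_o\}$ on one site, and Hermitian matrices $Q_o$ with $\sum_o\Tr(E_o\sigma)Q_o=\sigma$ for all $\sigma$. Measure every site. Let $\widehat Q$ be the average of the resulting $Q_o$, and let $\widehat\sigma$ be the state nearest to $\widehat Q$ in Hilbert--Schmidt norm. Define $\widehat\Phi=\Tr\Lambda\widehat\sigma$.

In the rest of the proof, implicit constants depend only on $k$ and on the fixed one-site measurement. Let $\nu$ be any permutation-invariant state of the $k'$ sites. Then $\E_\nu\widehat Q=\nu_1$. Given the earlier outcomes, each $Q_o$ has a state as its conditional mean. So $\widehat Q$ differs from a state by an average of bounded martingale differences, and
\[
\E_\nu\|\widehat\sigma-\widehat Q\|_2=O(1/\sqrt{k'}).
\]
Moreover $\E_\nu e^{\lambda\Tr\Lambda\widehat Q}=\Tr\nu\,G^{\otimes k'}$, where for $0\le\lambda\le k$
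\[
G=\sum_oe^{\lambda\Tr(\Lambda Q_o)/k'}E_o=I+\frac\lambda{k'}\Lambda+O(k'^{-2})\le\big(1+O(k'^{-2})\big)e^{\lambda\Lambda/k'} .
\]
Since $\widehat Q$ is bounded and $\Tr\mu e^{\lambda\Phi}\ge1$, both (a) and (b) hold once $k'$ is large enough, uniformly in $\rho$, $\Lambda$, and $\lambda$.
\end{proof}

\subsection{The Learner}

Set
\[
r=\lceil\sqrt\kappa\rceil,\qquad\ell=4\lceil r/\gamma^2\rceil,\qquad\xi=\gamma^2/8 .
\]
Then $\sqrt{r/\ell}\le\gamma/2$ and $\ell\le10\sqrt\kappa/\gamma^2$. A \emph{block} consists of $2\ell$ consecutive rounds, and an \emph{epoch} consists of $r$ consecutive blocks. The \emph{history} $H$ records the learner's outcomes and choices of subsets. We write $\mu_{|H}$ for the conditional state of the unmeasured registers when the source is $\mu$, and similarly $\rho_{|H}$. The learner acts as follows.
\begin{enumerate}
\item At round $i$, output the marginal of $\mu_{|H}$ on $R_i$.
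\item At the end of a block, choose $\ell$ of its registers uniformly at random. Measure them with the POVM of Lemma~\ref{lem:block} for their marginal in $\mu_{|H}$. Store the other $\ell$ registers.
\item At the end of an epoch, after Step 2, measure the $r\ell$ stored registers with the POVM of Lemma~\ref{lem:block} for their marginal in $\mu_{|H}$.
\end{enumerate}

\subsection{Error Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $\rho$. Let $N$ be the number of blocks in the complete epochs among the first $m$ rounds. The assumption on $m$ implies $m\ge4\ell\kappa/\gamma^2\ge2r\ell/\gamma$. Hence the incomplete last epoch contains at most $\gamma m$ rounds, and
\begin{equation}\label{eq:N}
N\ge\frac m{4\ell}\ge\frac\kappa{\gamma^2}.
\end{equation}
It suffices to bound the average error over the complete epochs by $11\gamma$.

Let $P_\rho$ and $P_\mu$ be the laws of the history at a given point of the run. The run up to that point is a channel, so data processing gives
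\begin{equation}\label{eq:budget}
D(P_\rho\|P_\mu)+\E_\rho D(\rho_{|H}\|\mu_{|H})\le\kappa .
\end{equation}

Let $H_b$ be the history at the start of block $b$. For a round $i$ of this block, let $\Lambda_i$ project onto the positive part of $\rho_{R_i|H_b}-\mu_{R_i|H_b}$. Set $\Lambda_i=0$ if $P_\rho(H_b)=0$. These tests are functions of the history, and they appear only in the analysis. Define
\[
a_b=\frac1{2\ell}\sum_{i\in b}\Tr\Lambda_i\rho_{R_i|H_b},\qquad
c_b=\frac1{2\ell}\sum_{i\in b}\Tr\Lambda_i\mu_{R_i|H_b}.
\]
The average error in block $b$ is $a_b-c_b$. Let $u_b$ be the estimate $\widehat\Phi$ of these tests given by Step 2, and let $v$ be the estimate given by Step 3. A bar denotes the average over the blocks of one epoch. We split the error of an epoch as
\[
\bar a-\bar c=(\bar a-v)+(v-\bar u)+(\bar u-\bar c)
\]
and bound the three terms under $\rho$, on average over the epochs.

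\paragraph{The term $\bar a-v$.}
Let $H$ be the history just before Step 3, and let $\Phi$ be the average of the tests on the stored registers. The stored half of a block is uniformly random, and later measurements do not change its state on average. Hence $\E_\rho\Tr\rho_{|H}\Phi=\E_\rho\bar a$. Lemma~\ref{lem:block}(a), Jensen's inequality, \eqref{eq:budget}, and $\kappa\le r^2$ give
\begin{equation}\label{eq:t1}
\E_\rho(\bar a-v)\le7\sqrt{\frac\kappa{r\ell}}+\xi\le\frac72\gamma+\xi .
\end{equation}

\paragraph{The term $\bar u-\bar c$.}
Lemma~\ref{lem:block}(a), applied to the reference state itself, gives $\E_\mu[u_b|H_b]\le c_b+\xi$. Applying Hoeffding's lemma block by block,
\[
\ln\E_\mu e^{\gamma\sum_b(u_b-c_b)}\le N(\gamma\xi+\gamma^2/8).
\]
By \eqref{eq:DV}, \eqref{eq:N}, and \eqref{eq:budget},
\begin{equation}\label{eq:t3}
\frac1N\E_\rho\sum_b(u_b-c_b)\le\xi+\frac\gamma8+\frac\kappa{\gamma N}\le\frac98\gamma+\xi .
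\end{equation}

\paragraph{The term $v-\bar u$.}
Let $\lambda=\gamma r$. We claim that, conditioned on any history at the start of an epoch,
\begin{equation}\label{eq:claim}
\E_\mu e^{\lambda(v-\bar u)}\le e^{5\gamma^2r}.
\end{equation}
Fix that history and number the blocks of the epoch $1,\dots,r$. Let $\Phi_b$ be the average of the tests on the stored half of block $b$.

Consider an auxiliary experiment with source $\mu$. After each Step 2, an observer measures the newly stored registers with $\{I-\Phi_b,\Phi_b\}$ and obtains a bit $w_b$. The learner does not see this bit. It does not touch the stored registers before Step 3, so the law of its history up to that point is unchanged, and the observer could equally well measure at that point. By convexity,
\[
e^{\lambda\Phi}=\bigotimes_be^{\lambda\Phi_b/r}\le\bigotimes_b\big(I-\Phi_b+e^{\lambda/r}\Phi_b\big).
\]
Lemma~\ref{lem:block}(b) therefore gives
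\begin{equation}\label{eq:aux}
\E_\mu e^{\lambda(v-\bar u)}\le(1+\xi)\,e^{\lambda^2/(2r\ell)}\,\E\,e^{\lambda(\bar w-\bar u)},
\end{equation}
where the last expectation refers to the auxiliary experiment.

In that experiment let $\iota_b=-\ln\Pr[w_1,\dots,w_{b-1}|H_b]$ and $\iota=\max_b\iota_b$. The observer's record is short, and this gives
\[
\E e^{\iota}\le\sum_b\E e^{\iota_b}\le\sum_b2^{b-1}\le e^r .
\]
Conditioned on $H_b$ and $w_1,\dots,w_{b-1}$, the state of block $b$ is at most $e^{\iota_b}$ times its state conditioned on $H_b$ alone. Its relative entropy from the learner's reference is thus at most $\iota_b$. Both halves of the block are uniformly distributed, so Lemma~\ref{lem:block}(a) yields
\[
\E[w_b-u_b\mid H_b,w_1,\dots,w_{b-1}]\le7\sqrt{\iota_b/\ell}+\xi .
\]
It follows that $\bar w-\bar u\le Y+7\sqrt{\iota/\ell}+\xi$, where $Y$ is an average of $r$ martingale differences, each lying in an interval of length $2$. Hoeffding's lemma gives $\E e^{2\lambda Y}\le e^{2\lambda^2/r}$.

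Let $\theta=7\lambda/(2\sqrt{r\ell})$, so that $\theta\le7\gamma^2/4\le1/2$. Then $7\lambda\sqrt{\iota/\ell}\le\theta(\iota+r)$, and $\E e^{2\theta\iota}\le e^{2\theta r}$ by Jensen's inequality. The Cauchy--Schwarz inequality now gives
\[
\E\,e^{\lambda(\bar w-\bar u)}\le\exp\Big(\frac{\lambda^2}r+2\theta r+\lambda\xi\Big)\le\exp\Big(\frac92\gamma^2r+\lambda\xi\Big).
\]
Each of $\xi$, $\lambda\xi$, and $\lambda^2/(2r\ell)$ is at most $\gamma^2r/8$. Together with \eqref{eq:aux}, this proves \eqref{eq:claim}.

The variable $v-\bar u$ is a function of the learner's history at the end of its epoch. We can therefore multiply \eqref{eq:claim} over the $N/r$ epochs and apply \eqref{eq:DV} and \eqref{eq:budget}. The result is
\begin{equation}\label{eq:t2}
\frac rN\,\E_\rho\sum_{\text{epochs}}(v-\bar u)\le5\gamma+\frac\kappa{\gamma N}\le6\gamma .
\end{equation}

Since $\xi\le\gamma/16$, the bounds \eqref{eq:t1}, \eqref{eq:t3}, and \eqref{eq:t2} sum to less than $11\gamma$.
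\end{proof}

\appendix
\section{A Barrier for One-Round Arguments}\label{app:barrier}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Let $B$ have one qubit for each unordered pair $\{i,j\}$ of distinct elements of $[N]$, and let $d$ be its dimension. For $i\ne j$, let $P_{ij}$ act on the qubit $\{i,j\}$ as Pauli $Z$ if $i<j$ and as Pauli $X$ if $i>j$.

Let $\Pi_{i,a}$ project onto the joint eigenspace of the row $(P_{ij})_{j\ne i}$ with signs $(a_j)_{j\ne i}$. Let $\Pi'_{j,c}$ do the same for the column $(P_{ij})_{i\ne j}$ with signs $(c_i)_{i\ne j}$. For $i\ne j$, row $i$ and column $j$ share only the qubit $\{i,j\}$, and both measure $P_{ij}$ on it. So they commute. With $T=(i,a)$ and $C=(j,c)$, define
\[
\omega_{TBC}=\frac1{N(N-1)d}\sum_{i\ne j}\sum_{a,c}\proj{i,a}\otimes\Pi_{i,a}\Pi'_{j,c}\otimes\proj{j,c}.
\]
This state and its marginals on $TB$, $BC$, and $B$ are normalized projectors. Their ranks are $N(N-1)d$, $Nd$, $Nd$, and $d$. Hence $I(T:C|B)=\ln\frac N{N-1}$.

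Fix an outcome of the learner, with effect $E\ne0$ and output $\sigma$. We may take $\sigma$ to be a distribution on pairs $(j,c)$, since dephasing it does not increase the error. Given this outcome, $i$ is uniform and $a$ is distributed as the result of measuring row $i$ on the state $E/\Tr E$. Given also $T=(i,a)$, the index $j$ is uniform on $[N]\setminus\{i\}$, and $c_i=a_j$ with certainty. Let
\[
q_{ij}=\frac12\Big(1+\frac{|\Tr EP_{ij}|}{\Tr E}\Big).
\]
Given $i$, neither value of $a_j$ has probability above $q_{ij}$. The observables $P_{ij}$ and $P_{ji}$ are $Z$ and $X$ on the same qubit, so $q_{ij}+q_{ji}\le1+1/\sqrt2=2\cos^2(\pi/8)$.

For distributions, $1-\TD$ is the sum of the pointwise minima. Thus
\[
1-\TD\le\sum_{j\ne i}\min\Big\{\frac1{N-1},\,\sigma(j,\,c_i=a_j)\Big\}\le\sum_{j\ne i}\sqrt{\frac{\sigma(j,\,c_i=a_j)}{N-1}} .
\]
Average over $(i,a)$ and apply Jensen's inequality, followed by the Cauchy--Schwarz inequality. Summing over ordered pairs, and using $\sum_{i\ne j}\sigma(j)=N-1$, we obtain
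\[
\E(1-\TD)\le\frac1N\sum_{i\ne j}\sqrt{\frac{q_{ij}\,\sigma(j)}{N-1}}\le\frac1N\sqrt{\sum_{i\ne j}q_{ij}}\le\cos(\pi/8).
\]
This holds for every outcome, and the theorem follows.
\end{proof}

\medskip
\noindent\emph{Correction to a cross-reference.} In the proof of Theorem~\ref{thm:minmax}, the replacement of $K_j$ by $L_j$ is justified by \eqref{eq:holder} and \eqref{eq:KL}. The reference there to \eqref{eq:K} should read \eqref{eq:KL}. No statement is affected.

\end{document}
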